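\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\te}{\widetilde{\varepsilon}}
\newcommand{\toP}{\overset{P_x}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1.}}{\hfill$\blacksquare$\par}

\title{A short proof of graphical selection consistency for the EAS approach in vector autoregression models}
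\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability distribution over the graphs of a vector autoregression (VAR) measures how far the data support each pattern of lagged dependence. Williams, Xie and Hannig constructed such a distribution by combining $\varepsilon$-admissible subsets (EAS) with generalized fiducial inference, and proved that it is pairwise selection consistent for stable VAR(1) models. We give a short, self-contained proof of their theorem. An admissible transition matrix has no small active coefficient, so on any wrong graph it lies far from the truth and has small likelihood. One small cube of admissible matrices then gives the true graph enough mass to dominate. The proof does without two of the five original conditions, and it also yields strong selection consistency as the dimension grows.

\medskip
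\noindent\emph{Keywords:} generalized fiducial inference, graph selection, nonlocal priors, selection consistency, vector autoregression.
\end{abstract}

\section{Introduction}\label{intro}

Bayesian and fiducial methods for VAR models attach a probability to every candidate graph, and a basic requirement is that these probabilities favor the true graph in large samples. \citet{WXH}, abbreviated WXH below, established this for the EAS approach. Their main result, WXH Theorem 3.12, says that the fiducial probability of any wrong graph, divided by that of the true graph, tends to zero in probability.

Their proof integrates out the parameters of each graph and then bounds the resulting ratios of gamma functions, determinants, residual sums of squares and expected Jacobians. This calls for concentration results for the fiducial distribution and the least squares estimator of each graph. It draws on eight lemmas and two intermediate theorems in the main text, and on further lemmas in a supplement. We know of no other proof of the theorem.

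The proof given here compares the integrands. Every graph is measured against the same unrestricted least squares fit, so one high-probability event serves for all graphs, and the rest of the argument is deterministic. No result of WXH is assumed. Apart from linear algebra, we use only Markov's inequality and a chi-squared tail bound.

The EAS approach originates with \citet{WH} for linear regression, and \citet{KW} extended it to multivariate responses. Generalized fiducial inference is reviewed by \citet{HILL}. For Bayesian VAR models, \citet{GKM} proved strong selection consistency in much higher dimensions, for a different procedure based on a pseudo-likelihood.

The ingredients of our argument are known. Separating models by removing prior mass near zero is the idea behind the nonlocal priors of \citet{JR10,JR12} and \citet{RT}, to which \citet{WH} already compare the EAS approach. Bounding a marginal likelihood from below on a small set near the truth is the method of \citet{Schwartz} and \citet{GGV}. The sample Lyapunov identity with which we control the Gram matrix is standard in system identification; see, for example, \citet{SR}. Our contribution is to show that these devices suffice for the theorem.

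We keep the notation of WXH. The observations $X^{(1)},\dots,X^{(n)}\in\R^p$, with $X^{(0)}=0$, satisfy
\begin{equation}\label{model}
\Y=A^0\X+(\Sigma^0)^{1/2}\U,
\end{equation}
where $\Y:=(X^{(1)}\cdots X^{(n)})$, $\X:=(X^{(0)}\cdots X^{(n-1)})$ and $\Sigma^0:=\diag\{(\sigma_j^0)^2\}$. The entries of the $p\times n$ matrix $\U$ are independent, with mean zero, variance one and uniformly bounded fourth moments. This covers both the Gaussian model of WXH and the misspecified case that they discuss. A graph $G$ is a nonempty subset of $\{1,\dots,p\}^2$, and $A_g$ denotes a $p\times p$ matrix that vanishes outside $G$. The oracle graph $G_o$ is the support of $A^0\ne0$.

The idea of the proof can be seen with $p=2$. Suppose that
\[
A^0=\begin{pmatrix}a_{11}^0&0\\ a_{21}^0&a_{22}^0\end{pmatrix}.
\]
A wrong graph either omits one of the three true edges or contains the edge $(1,2)$. In the first case $A_g$ has a zero where $A^0$ has a sizable entry. In the second case admissibility forces $A_g$ to have a sizable entry where $A^0$ has a zero. Either way, $A_g$ is far from $A^0$, and hence far from the maximizer of the likelihood.

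Section \ref{method} recalls the EAS construction. Section \ref{theory} gives the conditions and results, and Section \ref{conclusion} comments on their scope. The Appendix contains the proofs.

\section{Methodology}\label{method}

Write $Y:=\vect(\Y)$, $\Z:=\X'\otimes I_p$, $\Sigma:=\diag\{\sigma_j^2\}$ and $\W:=I_n\otimes\Sigma$. For a graph $G$, let $\alpha_G$ collect the entries of $A_g$ indexed by $G$, and let $\Z_G$ collect the matching columns of $\Z$. The data generating equation for $G$ is
\begin{equation}\label{dge}
Y=\Z_G\alpha_G+\W^{1/2}u,
\end{equation}
and the Gaussian likelihood of $\alpha_G$ and $\sigma:=(\sigma_1,\dots,\sigma_p)$ is
\[
f:=(2\pi)^{-np/2}\Big(\prod_{j=1}^p\sigma_j^{-n}\Big)\exp\Big\{-\tfrac12\|\Sigma^{-1/2}(\Y-A_g\X)\|_F^2\Big\}.
\]

Here $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. For a vector $v$, we write $\|v\|$ for the Euclidean norm, $\|v\|_0$ for the number of nonzero entries, and $|v|_{\min}:=\min_i|v_i|$. The symbols $P_x$ and $E_x$ refer to the law \eqref{model}. Limits are taken as $n\to\infty$. The dimension $p$ may be fixed or grow, and $A^0$, $\Sigma^0$ and the graphs may vary with $n$. The letter $K$ denotes a positive constant that may change from line to line. Neither $K$ nor the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend on $n$, $p$, the graph, the parameters $(\alpha_G,\sigma)$ or the data.

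Let $r_j^g:=\{k:(j,k)\in G\}$, and let $m_j^g$ be the residual sum of squares from regressing row $j$ of $\Y$ on the rows of $\X$ indexed by $r_j^g$. For the full graph we write $m_j$, and we put $q:=\min_jm_j$. Finally, set
\[
S:=\X\X',\qquad \widehat A:=\Y\X'S^{-1},\qquad M_g:=\Z_G'\W^{-1}\Z_G=(S\otimes\Sigma^{-1})_{G,G}.
\]
As in the theory of WXH, the precision has the form $\varepsilon=\Lambda_g\te_g$, where $\Lambda_g:=\|\W^{-1/2}\Z_G\|_F^2=\tr M_g$ and $\te_g>0$ does not depend on $(\alpha_G,\sigma)$.

\begin{definition}[WXH Definition 2.1]
Fix $c\in(0,1)$, and let $d>0$ be a threshold that may depend on the data. The matrix $A_g$ is $\varepsilon$-admissible when $h(\alpha_G,\sigma)=1$, where
\begin{equation}\label{h}
h(\alpha_G,\sigma):=1\Big\{\tfrac12\min_{\|b\|_0\le|G|-1}\|M_g(\alpha_G-b)\|^2\ge\te_g\tr M_g,\ \ \min_jm_j^g\ge d,\ \ \|A_g\|_2\le c\Big\}.
\end{equation}
\end{definition}

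The distance from $v\in\R^k$ to the set of vectors with a zero entry is $|v|_{\min}$. Hence, for any positive semidefinite $k\times k$ matrix $M$,
\begin{equation}\label{sandwich}
\lambda_{\min}(M)\,|v|_{\min}\le\min_{\|b\|_0\le k-1}\|M(v-b)\|\le\lambda_{\max}(M)\,|v|_{\min}.
\end{equation}
This is all that we need to know about the minimization in \eqref{h}.

The fiducial Jacobian is $J:=\det(D'D)^{1/2}$. Here $D$ is the derivative of $Y$ in \eqref{dge} with respect to $(\alpha_G,\sigma)$ for fixed $u$, evaluated at the $u$ that reproduces the data. Since $\Z_G$ consists of lagged responses, one may either hold it at its observed value or differentiate through the recursion. The proof covers both choices. The generalized fiducial probability of $G$ is
\begin{equation}\label{pmf}
r(G\mid Y)\propto w_g\int_{(0,\infty)^p}\int_{\R^{|G|}}f\,J\,h\ d\alpha_G\,d\sigma .
\end{equation}
With $w_g=1$, this is the normalizing constant of WXH equation (7), by which they define $r(G\mid Y)$. We allow any positive weights with $|\log w_g|\lesssim p^2\log n$. The results are therefore unaffected by rescaling the columns of $D$ by fixed powers of $n$, or by the factor $n^{-|G|/2}$ displayed in WXH equation (8).

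\section{Theoretical results}\label{theory}

The main result is Theorem \ref{main}. Admissibility will separate the wrong graphs from $G_o$ by a factor of at least $\exp\{p^2\sqrt n/K\}$. We can therefore discard any factor $e^{O(\ell)}$, where
\[
\ell:=p^2\log n .
\]

\subsection{Conditions}

Fix $\rho\in(0,\frac12)$. The three conditions below consist of clauses taken from WXH Conditions 3.1, 3.2 and 3.4, respectively. The first asks for a stable process.

\begin{condition}\label{C1}
We have $\|A^0\|_2\le c$ and $\lambda_{\max}(\Gamma_n(0))\lesssim1$, where $\Gamma_n(0):=E_x(S)/n$.
\end{condition}

The second keeps the precision small enough for the oracle graph to be admissible.

\begin{condition}\label{C2}
With probability tending to one, $\min_jm_j^{g_o}\ge d$ and
\[
\frac1{18}\min_{\|b\|_0\le|G_o|-1}\big\|\big(\Gamma_n(0)\otimes(\Sigma^0)^{-1}\big)_{G_o,G_o}(\alpha^0_{G_o}-b)\big\|^2\ge\frac{\te_{g_o}}{n^{1-\rho}p^2}.
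\]
\end{condition}

The third limits the dimension and makes the precision grow. As in WXH, who invoke it for the oracle graph in their Theorem 3.10, it applies to $G_o$ as well as to its competitors.

\begin{condition}\label{C3}
We have $p^{\max\{14/\rho,\,2/(1-2\rho)\}}=o(n)$ and $n=O_p(q)$. For some constant $K_1>0$ and every sequence of graphs $G$,
\begin{equation}\label{growth}
\frac{\te_g}{9}-K_1\Big(\frac{p\|Y\|^2}{\sqrt n}+p^2\log n+\frac nq\,p^2\sqrt n\Big)\toP\infty .
\end{equation}
\end{condition}

WXH require a particular $K_1$, whereas any positive value will do here. We do not assume their Condition 3.3 on the population regressions of wrong graphs, or their Condition 3.11 on the residuals of subgraphs. Nor do we assume their growth rate for $d$ or their lower bound on $\lambda_{\min}(\Gamma_n(0))$.

The conditions have two immediate consequences. The first is
\begin{equation}\label{sigma}
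\sigma_j^0\asymp1\quad\text{for all }j.
\end{equation}
The upper bound follows from $\Gamma_n(0)\succeq\frac{n-1}n\Sigma^0$. For the lower bound, least squares fits each row at least as well as $A^0$ does, so $E_x(q)\le n\min_j(\sigma_j^0)^2$. If $\min_j\sigma_j^0\to0$ along a subsequence, then $q/n\to0$ in probability along it, contradicting $n=O_p(q)$.

The second concerns the smallest true coefficient, $\beta:=|\alpha^0_{G_o}|_{\min}\in(0,c]$. By Condition \ref{C1} and \eqref{sigma}, the matrix in Condition \ref{C2} has bounded eigenvalues. So the inequality in that condition and \eqref{sandwich} give $\te_{g_o}\lesssim n^{1-\rho}p^2\beta^2$. By Condition \ref{C3},
\begin{equation}\label{betamin}
\frac{p^2\,\te_{g_o}}{n\beta^2}\lesssim\frac{p^4}{n^\rho}\longrightarrow0 .
\end{equation}

\subsection{Results}

Call the data \emph{regular} if the two inequalities of Condition \ref{C2} hold and
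\begin{equation}\label{regular}
\lambda_{\min}(S)\asymp\lambda_{\max}(S)\asymp n,\qquad m_j^g\asymp n\ \text{ for all $j$ and $G$},\qquad n\|\widehat A-A^0\|_F^2\le\ell .
\end{equation}
The implied constants are those of Lemma \ref{data} below, by which the data are regular with probability tending to one. The next three statements are deterministic. They assume Conditions \ref{C1}--\ref{C3}, regular data and sufficiently large $n$.

The first step removes the Jacobian and puts all graphs on a common scale. Let $\nu$ be the law of $\sigma$ under which the variables $m_j/\sigma_j^2$ are independent $\chi^2_n$. It does not depend on $G$. Define
\[
Q:=\|\Sigma^{-1/2}(A_g-\widehat A)\X\|_F^2,\qquad I(G):=\int\!\!\int h\,e^{-Q/2}\,d\alpha_G\,\nu(d\sigma).
\]

\begin{lemma}\label{reduce}
The right side of \eqref{pmf} equals $C_Y\,e^{O(\ell)}I(G)$, where $C_Y\in(0,\infty)$ does not depend on $G$.
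\end{lemma}

Nearly all the mass of $\nu$ lies in the box $\B:=\{\sigma: n/2\le m_j/\sigma_j^2\le2n\text{ for all }j\}$. Indeed, the Chernoff bounds $P(\chi_n^2\ge2n)\le(2/e)^{n/2}$ and $P(\chi_n^2\le n/2)\le(\sqrt e/2)^{n/2}$ give
\begin{equation}\label{tail}
\nu(\B^c)\le2p\,e^{-n/12}.
\end{equation}
On $\B$ we have $\sigma_j\asymp1$ by \eqref{regular}. Since $M_g$ is a principal submatrix of $S\otimes\Sigma^{-1}$, it follows that
\begin{equation}\label{box}
\lambda_{\min}(M_g)\asymp\lambda_{\max}(M_g)\asymp n\quad\text{and}\quad Q\asymp n\|A_g-\widehat A\|_F^2\qquad\text{for }\sigma\in\B .
\end{equation}
These facts lead to one upper bound for all wrong graphs, whether or not they are subgraphs of $G_o$.

\begin{lemma}\label{upper}
For every $G\ne G_o$, we have $I(G)\le e^{K\ell-\tau_g/K}$, where $\tau_g:=\min\{\te_g,\,n\beta^2\}$.
\end{lemma}

For the oracle graph a crude lower bound is enough. We do not need $h=1$ to have high fiducial probability, and so the boundary case $\|A^0\|_2=c$ needs no separate treatment.

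\begin{lemma}\label{lower}
We have $I(G_o)\ge e^{-K\ell}$.
\end{lemma}

In particular, \eqref{pmf} can be normalized for regular data. Dividing the two bounds gives the main result. Its hypotheses are implied by those of WXH Theorem 3.12, and also by those of WXH Corollary 3.13, so it contains both.

\begin{theorem}[pairwise selection consistency]\label{main}
Assume Conditions \ref{C1}--\ref{C3}. Then for any $G\ne G_o$,
\[
\frac{r(G\mid Y)}{r(G_o\mid Y)}\toP0
\]
as $n\to\infty$, with $p$ fixed or $p\to\infty$.
\end{theorem}

Because the bounds hold for all graphs on the same event, they can be summed. This extends WXH Corollary 3.14 from fixed to growing $p$.

\begin{corollary}[strong selection consistency]\label{strong}
Assume Conditions \ref{C1}--\ref{C3}, and that \eqref{growth} holds with $\min_G\te_g$ in place of $\te_g$. Then $r(G_o\mid Y)\toP1$. The added assumption is automatic if $p$ is fixed or if the $\te_g$ are nonrandom.
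\end{corollary}

\subsection{Standalone supporting result}

The following lemma supplies the regular event. It involves neither admissibility nor the fiducial distribution.

\begin{lemma}\label{data}
Suppose that $\|A^0\|_2\le c$, that \eqref{sigma} holds, and that $p^2=o(n)$. Then there are constants for which \eqref{regular} holds with probability tending to one.
\end{lemma}

\section{Concluding remarks}\label{conclusion}

Under the conditions of WXH, the matrix $S$ is well conditioned, and admissibility acts as a threshold on the smallest active coefficient. Selection consistency then follows from the accuracy of the single estimator $\widehat A$. The argument depends on this conditioning, and it does not extend to $p>n$ or to nearly collinear series.

Working with $\widehat A$ also explains why fewer conditions are needed. An analysis centered at the least squares fit of each wrong graph must show that this fit is inadmissible, which is the role of WXH Condition 3.3. Here it does not matter whether that fit is admissible. If it is, then it is far from $A^0$, and the likelihood already rules it out.

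\begin{thebibliography}{99}

\bibitem[Ghosal, Ghosh and van der Vaart(2000)]{GGV}
Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} {\bf 28} 500--531.

\bibitem[Ghosh, Khare and Michailidis(2021)]{GKM}
Ghosh, S., Khare, K. and Michailidis, G. (2021). Strong selection consistency of Bayesian vector autoregressive models based on a pseudo-likelihood approach. \emph{Ann. Statist.} {\bf 49} 1267--1299.

\bibitem[Hannig et al.(2016)]{HILL}
Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: A review and new results. \emph{J. Amer. Statist. Assoc.} {\bf 111} 1346--1361.

\bibitem[Johnson and Rossell(2010)]{JR10}
Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. \emph{J. R. Stat. Soc. Ser. B} {\bf 72} 143--170.

\bibitem[Johnson and Rossell(2012)]{JR12}
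Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. \emph{J. Amer. Statist. Assoc.} {\bf 107} 649--660.

\bibitem[Koner and Williams(2021)]{KW}
Koner, S. and Williams, J. P. (2021). The EAS approach to variable selection for multivariate response data in high-dimensional settings. arXiv:2107.04873.

\bibitem[Rossell and Telesca(2017)]{RT}
Rossell, D. and Telesca, D. (2017). Nonlocal priors for high-dimensional estimation. \emph{J. Amer. Statist. Assoc.} {\bf 112} 254--265.

\bibitem[Sarkar and Rakhlin(2019)]{SR}
Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. In \emph{Proc. 36th International Conference on Machine Learning}. arXiv:1812.01251.

\bibitem[Schwartz(1965)]{Schwartz}
Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} {\bf 4} 10--26.

\bibitem[Williams and Hannig(2019)]{WH}
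Williams, J. P. and Hannig, J. (2019). Nonpenalized variable selection in high-dimensional linear model settings via generalized fiducial inference. \emph{Ann. Statist.} {\bf 47} 1723--1753.

\bibitem[Williams, Xie and Hannig(2019)]{WXH}
Williams, J. P., Xie, Y. and Hannig, J. (2019). The EAS approach for graphical selection consistency in vector autoregression models. arXiv:1906.04812. All definitions, numbering and comparisons here refer to the main text of this preprint.

\end{thebibliography}

\section{Appendix}

We first deduce the theorem and its corollary from the four lemmas, and then prove the lemmas.

\begin{proofof}{Theorem \ref{main}}
With probability tending to one, the data are regular and the left side of \eqref{growth} is positive for both $G$ and $G_o$. On this event $q\lesssim n$, so $\min\{\te_g,\te_{g_o}\}\gtrsim p^2\sqrt n$. By \eqref{betamin}, $n\beta^2\ge\te_{g_o}$ for large $n$, and hence $\tau_g\gtrsim p^2\sqrt n$. Lemmas \ref{reduce}--\ref{lower} now give
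\begin{equation}\label{ratio}
\frac{r(G\mid Y)}{r(G_o\mid Y)}\le\exp\Big\{Kp^2\log n-\frac{p^2\sqrt n}{K}\Big\},
\end{equation}
which tends to zero.
\end{proofof}

\begin{proofof}{Corollary \ref{strong}}
Under the added assumption, \eqref{ratio} holds for all $G\ne G_o$ simultaneously, with probability tending to one. Then $1-r(G_o\mid Y)$ is at most $2^{p^2}$ times the right side of \eqref{ratio}, which still tends to zero. If $p$ is fixed, the added assumption holds because there are finitely many graphs. If the $\te_g$ are nonrandom, apply \eqref{growth} to a sequence of graphs that minimize $\te_g$.
\end{proofof}

\begin{proofof}{Lemma \ref{reduce}}
First hold $\Z_G$ fixed in \eqref{dge}, and call the derivative $D_0$. Columns of $D_0$ that belong to different equations $j$ have disjoint supports. On their common support, the columns for equation $j$ are the rows of $\X$ indexed by $r_j^g$, together with row $j$ of $\Y-A_g\X$ divided by $\sigma_j$. The squared distance of this last vector from the span of the others is $m_j^g/\sigma_j^2$. The base-times-height formula for Gram determinants and \eqref{regular} therefore give
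\[
\det(D_0'D_0)=\prod_{j=1}^p\det\big(S_{r_j^g,r_j^g}\big)\frac{m_j^g}{\sigma_j^2}=e^{O(\ell)}\prod_{j=1}^p\sigma_j^{-2},
\]
where an empty determinant equals one. (Each factor of the first product is the square of the regression Jacobian in \citealp{WH}.)

To differentiate through the recursion instead, write \eqref{dge} as $(I-L\otimes A_g)Y=\W^{1/2}u$, where $L$ is the $n\times n$ matrix with ones on the subdiagonal and zeros elsewhere. This gives $D=(I-L\otimes A_g)^{-1}D_0$. When $h=1$ we have $\|L\otimes A_g\|_2\le c$, and so
\[
(1+c)^{-2}D_0'D_0\preceq D'D\preceq(1-c)^{-2}D_0'D_0 .
\]
These matrices have order at most $2p^2$. For either choice, then, $J=e^{O(\ell)}\prod_j\sigma_j^{-1}$ whenever $h=1$.

Since $(\Y-\widehat A\X)\X'=0$, we have $\|\Sigma^{-1/2}(\Y-A_g\X)\|_F^2=\sum_jm_j/\sigma_j^2+Q$. Hence
\[
w_g\,fJh=(2\pi)^{-np/2}\,e^{O(\ell)}\,h\,e^{-Q/2}\prod_{j=1}^p\sigma_j^{-n-1}e^{-m_j/(2\sigma_j^2)} .
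\]
The last product is the density of $\nu$, up to a factor that depends only on the data. Integrating completes the proof.
\end{proofof}

\begin{proofof}{Lemma \ref{upper}}
Suppose that $\sigma\in\B$ and $h(\alpha_G,\sigma)=1$. By \eqref{h} and \eqref{sandwich},
\[
\lambda_{\max}(M_g)^2\,|\alpha_G|_{\min}^2\ge2\te_g\tr M_g\ge2\te_g\,\lambda_{\max}(M_g),
\]
so $n|\alpha_G|_{\min}^2\gtrsim\te_g$ by \eqref{box}. Some edge lies in exactly one of $G$ and $G_o$. At that edge, the entry of $A_g-A^0$ has absolute value at least $\min\{|\alpha_G|_{\min},\beta\}$. Thus $n\|A_g-A^0\|_F^2\gtrsim\tau_g$. Since
\[
\|A_g-\widehat A\|_F^2\ge\tfrac12\|A_g-A^0\|_F^2-\|\widehat A-A^0\|_F^2,
\]
\eqref{regular} and \eqref{box} give $Q/2\ge\tau_g/K-K\ell$.

For $\sigma\notin\B$ we use only $Q\ge0$. For every $\sigma$, the constraint $\|A_g\|_2\le c$ confines $\alpha_G$ to $[-1,1]^{|G|}$, which has volume at most $2^{p^2}$. By \eqref{tail},
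\[
I(G)\le2^{p^2}\big(e^{K\ell-\tau_g/K}+2p\,e^{-n/12}\big).
\]
The claim follows because $\tau_g\le n\beta^2\le n$.
\end{proofof}

\begin{proofof}{Lemma \ref{lower}}
Consider the cube of vectors $\alpha_{G_o}$ with entries
\[
\alpha_i=\Big(1-\frac1n\Big)\alpha_i^0+\sign(\alpha_i^0)\,v_i,\qquad 0\le v_i\le\frac c{np},\qquad i\in G_o .
\]
Since $\|v\|\le c/n$ and $\|A^0\|_F\le\sqrt p$, every point of the cube satisfies
\[
\|A_{g_o}\|_2\le\Big(1-\frac1n\Big)c+\frac cn=c,\qquad|\alpha_{G_o}|_{\min}\ge\frac\beta2,\qquad\|A_{g_o}-A^0\|_F\le\frac{2\sqrt p}n .
\]
Take such a point and $\sigma\in\B$. By \eqref{sandwich} and \eqref{box}, the left side of the first constraint in \eqref{h} is at least $n^2\beta^2/K$. Its right side is at most $Knp^2\te_{g_o}$, which is smaller for large $n$ by \eqref{betamin}. The constraint involving $d$ holds because the data are regular. So $h=1$.

Moreover, $Q\lesssim n\|A_{g_o}-A^0\|_F^2+n\|\widehat A-A^0\|_F^2\lesssim\ell$. Integrating over the cube and $\B$ gives
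\[
I(G_o)\ge\nu(\B)\Big(\frac c{np}\Big)^{p^2}e^{-K\ell}.
\]
The claim follows because $\nu(\B)\ge\frac12$ and $p\le n$ for large $n$.
\end{proofof}

\begin{proofof}{Lemma \ref{data}}
Put $\E:=(\Sigma^0)^{1/2}\U$. The recursion $E_x\|X^{(t)}\|^2\le c^2E_x\|X^{(t-1)}\|^2+\tr\Sigma^0$ gives $E_x\|X^{(t)}\|^2\lesssim p$ for all $t$. Each entry of $\E\X'$ and of $\E\E'-n\Sigma^0$ is a sum over $t$ of uncorrelated terms with mean zero. Adding their variances, and using the fourth moment bound for the second matrix, we get
\[
E_x\|\E\X'\|_F^2=\tr(\Sigma^0)\sum_{t=1}^nE_x\|X^{(t-1)}\|^2\lesssim np^2,\qquad E_x\|\E\E'-n\Sigma^0\|_F^2\lesssim np^2 .
\]
By Markov's inequality, $\|\E\X'\|_F$, $\|\E\E'-n\Sigma^0\|_F$ and $\|X^{(n)}\|^2$ are all $O_p(p\sqrt n)=o_p(n)$.

Because $X^{(0)}=0$, we have $\Y\Y'=S+X^{(n)}X^{(n)\prime}$. Substituting $\Y=A^0\X+\E$ yields the sample Lyapunov identity
\[
S=A^0SA^{0\prime}+n\Sigma^0+R,
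\]
where $R:=A^0\X\E'+\E\X'A^{0\prime}+(\E\E'-n\Sigma^0)-X^{(n)}X^{(n)\prime}$ satisfies $\|R\|_2=o_p(n)$. Hence
\[
\lambda_{\min}(S)\ge n\lambda_{\min}(\Sigma^0)-\|R\|_2,\qquad(1-c^2)\lambda_{\max}(S)\le n\lambda_{\max}(\Sigma^0)+\|R\|_2,
\]
which proves the first part of \eqref{regular}.

Next, $\widehat A-A^0=\E\X'S^{-1}$, so $n\|\widehat A-A^0\|_F^2=O_p(p^2)=o_p(\ell)$. This proves the third part. Finally, uniformly in $j$ and $G$,
\[
m_j^g\ge m_j=\big(\E\E'-\E\X'S^{-1}\X\E'\big)_{jj}=n(\sigma_j^0)^2+o_p(n),
\]
and $m_j^g\le(\Y\Y')_{jj}\le\lambda_{\max}(S)+\|X^{(n)}\|^2$. This proves the second part.
\end{proofof}

\end{document}
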